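# Depletion and the identification of homophily in respondent-driven sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Respondent-driven sampling (RDS) reaches a hidden population by asking subjects to recruit their social contacts. Similarity between recruiters and recruits is usually attributed to homophily in the network or to preferences in recruitment. Because nobody may participate twice, there is a third source, which we call depletion: the contacts still available to a recruiter need not resemble all of that recruiter's contacts. In this paper we ask whether RDS data measure homophily when preferences are known to be absent. On regular networks of large degree $d$, the answer depends on the number of coupons. With one coupon, the effect of depletion is $O(d^{-1/2}\log^{5/2}d)$ on every such network, from any seed and at any sampling fraction. With two or more coupons, used in order of entry, depletion can be as large as possible. Networks in which almost all ties join similar people, and networks in which almost none do, can produce identical data with probability tending to one, at an arbitrarily small sampling fraction. We apply the one-coupon result to the random walk model of RDS.

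**Keywords:** hidden population, homophily, kinetic growth walk, network sampling, sampling without replacement

## 1 Introduction

Whether infection and risk behavior cluster in a social network matters for the design of public health interventions. In populations without a sampling frame, the evidence often comes from respondent-driven sampling (Heckathorn, 1997). Investigators enroll a few seeds and give every subject coupons with which to bring in acquaintances. The only ties they see are those along which a coupon has passed. It is common to treat these ties as representative, and to estimate mixing between groups from the traits of recruiters and recruits (Salganik and Heckathorn, 2004).

Crawford, Aronow, Zeng and Li (2015) distinguish two reasons why a recruit may resemble the recruiter. *Homophily* is a feature of the network. *Preferential recruitment* is a departure from uniform choice among the contacts who have not yet been sampled. They show that the observed data generally determine neither quantity, and suggest that assumptions about recruitment might help. They also remark that recruiter–recruit correlation could reflect neither mechanism, but do not pursue this possibility.

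Their definitions show how it could happen. Homophily concerns all of a subject's contacts, while preference concerns only the available ones, and the sampling process decides which contacts remain available. How much similarity can RDS create on a network with no homophily, among subjects with no preferences? And if recruitment is known to be uniform, can homophily be recovered?

Earlier work on sampling without replacement in RDS uses network models or simulation. Gile (2011) shows that, averaged over configuration graphs, recruitment is successive sampling with probability proportional to degree. Fellows (2019, 2026) extends this approach to configuration graphs with homophily. Barash et al. (2016) compare sampling with and without replacement for particular classes of networks. In simulations, Gile and Handcock (2010) find biased prevalence estimates at large sampling fractions, and Yauck et al. (2020) find that homophily is recovered well at small and moderate fractions but less well at large ones. The one-coupon process is known in physics as the kinetic growth walk (Majid et al., 1984), and Herrero (2005) studies it on random networks. We know of no result that controls depletion along this walk on an arbitrary regular graph.

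In this paper we answer both questions for networks with large, equal degrees. We first split the observed similarity into homophily, preference and depletion. We then show that with one coupon the available contacts of a typical recruiter are representative of all of its contacts. This needs no random graph model, no expansion or girth condition, and no limit on the sampling fraction, and the rate is optimal up to logarithms. Finally, we show that with two coupons no estimator of homophily does better in the worst case than one that ignores the data.

## 2 Preliminaries

### 2.1 Basic assumptions

The first two assumptions give the setting of Crawford et al. (2015).

**Assumption 1.** The population network is a finite simple graph $G=(V,E)$ without isolated vertices. Each $i\in V$ has a degree $d_i$ and a trait $Z_i\in\{0,1\}$.

**Assumption 2.** Every subject is a seed or is recruited by a neighbor, and nobody enters the study twice.

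An unsampled neighbor of a subject is called *susceptible*. The third assumption rules out preferences.

**Assumption 3** (Proportional recruitment). Given the past and the identity of the recruiter, each recruit is uniformly distributed over the recruiter's susceptible neighbors.

The network and traits are fixed. We write $V_R$ for the sample, $n$ for its size, $M$ for the set of seeds, and $r_j$ for the recruiter of $j\in V_R\setminus M$. The data are the recruitment graph, the order of entry, and the degrees and traits of the subjects.

### 2.2 Recruitment designs

**Definition 1** (Queue design). There is one seed, and subjects take turns in order of entry. During its turn, a subject recruits one person at a time until it has used $c$ coupons or has no susceptible neighbor. The study ends when it reaches a target size $n_0$ or nobody is waiting for a turn.

This is the wave-by-wave protocol of simulation studies such as Gile and Handcock (2010), with each wave taken in order of entry. For $c=1$ we can treat a more general design.

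**Definition 2** (Chain design). Subjects $X_1,\dots,X_n$ enter one at a time, and $X_1$ is a seed. After $X_t$ enters, either $X_t$ recruits $X_{t+1}$, or an arbitrary unsampled person $X_{t+1}$ enters as a new seed, or the study ends. Which of these happens may depend on the past, on the network and on external randomization.

Chains may thus die and be restarted, and $n$ may be random. We write $S_t$ for the susceptible neighbors of $X_t$ when it enters, and $R$ for the set of $t$ such that $X_t$ recruits $X_{t+1}$. Then $|R|=n-|M|$.

## 3 Definitions and inferential targets

### 3.1 Homophily

Let $q_i$ be the proportion of all neighbors of $i$ who share its trait.

**Definition 3** (Tie share). The tie shares of the recruiters and of the sample are
$$
\theta=\frac1{n-|M|}\sum_{j\in V_R\setminus M}q_{r_j},\qquad \theta^*=\frac1n\sum_{i\in V_R}q_i .
$$

Empty averages are taken to be zero. In a chain design $|\theta-\theta^*|\le |M|/n$.

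The subgraph homophily $h$ of Crawford et al. is the correlation between adjacency and equality of traits over pairs $(i,j)$, where $i$ is sampled and $j\ne i$ is in or adjacent to the sample. Let $\bar A$ and $\bar Z$ be the proportions of these ordered pairs that are adjacent and that have equal traits. On a regular network,
$$
h=(\theta^*-\bar Z)\sqrt{\frac{\bar A}{(1-\bar A)\bar Z(1-\bar Z)}} .\tag{1}
$$
So $h$ is a centered and scaled tie share. We take the tie share itself as the target.

### 3.2 Preferential recruitment and depletion

For a non-seed $j$, let $Y_j=\mathbf 1\{Z_j=Z_{r_j}\}$. Let $s_j$ be the proportion of the susceptible neighbors of $r_j$ who share its trait, just before $j$ is recruited.

**Definition 4.** The *concordance* $\bar Y$, the *preferential recruitment* $p$ and the *depletion* $\delta$ are the averages over non-seeds $j$ of $Y_j$, of $Y_j-s_j$ and of $s_j-q_{r_j}$, respectively.

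Here $p$ is the parameter of Crawford et al., and
$$
\bar Y=\theta+p+\delta .
$$
Under Assumption 3 the terms $Y_j-s_j$ are bounded martingale differences, so $p$ is sampling noise. Whether the observed concordance measures homophily therefore depends on $\delta$. On a $d$-regular network $|\delta|\le n/d$, but this says nothing once the sample is larger than a single neighborhood.

## 4 Identification

Crawford et al. call a parameter identified if all networks compatible with the data give it the same value. Assumption 3 gives the data a distribution, so we ask instead whether a parameter can be estimated with small error uniformly over networks.

### 4.1 One coupon

For $\phi:V\times V\to[0,1]$, let $\bar\phi(i)=d_i^{-1}\sum_{j\sim i}\phi(i,j)$. Put $\varepsilon(\eta)=\sqrt\eta\,\log^{5/2}(1/\eta)$.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Consider any chain design on a network whose degrees lie in $[d_-,d]$. Let $\bar n=\mathbb E n$, and suppose*
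$$
\frac{1+d-d_-}{d}+\frac{\mathbb E|M|}{\bar n}\le\eta\le\frac14 .
$$
*Then for every $\phi:V\times V\to[0,1]$,*
$$
\mathbb E\sum_{t\in R}\Big|\frac1{|S_t|}\sum_{j\in S_t}\phi(X_t,j)-\bar\phi(X_t)\Big|\le C\bar n\,\varepsilon(\eta)\tag{2}
$$
*and*
$$
\mathbb E\Big|\sum_{t\in R}\phi(X_t,X_{t+1})-\sum_{t\le n}\bar\phi(X_t)\Big|\le C\bar n\,\varepsilon(\eta).\tag{3}
$$
*In particular, $\mathbb E[n|\delta|]$ and $\mathbb E[n|\bar Y-\theta|]$ are at most $C\bar n\,\varepsilon(\eta)$.*

The proof is in Appendix 1. Its main step shows that consecutive subjects have nearly the same number of susceptible neighbors, even when different parts of the network have been depleted to very different extents.

When $n$ is fixed, the last bound reads $\mathbb E|\bar Y-\theta|\le C\varepsilon(\eta)$. When $n$ is random, studies are weighted by their size. A single chain on a $d$-regular network cannot get stuck before it has $d+1$ subjects. So for the queue design with $c=1$ and $n_0\ge d\ge8$, we may take $\eta=2/d$.

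The power $\sqrt\eta$ in (2) cannot be improved. Take a complete graph with half of the vertices of each trait, let $\phi(i,j)=\mathbf 1\{Z_i=Z_j\}$, and stop one chain at $n=(d+1)/2$, so that $\eta=3/d$ is allowed. For $t\ge n/2$ the composition of $S_t$ has hypergeometric fluctuations of order $d^{-1/2}$. The left side of (2) is therefore of order $n\sqrt\eta$.

Some condition on degrees is also necessary. Take many disjoint cliques of size $b+1$ with trait 1, and join all of their members to $b$ hubs with trait 0. Every clique member has $q_i=1/2$, but at most $2b$ recruitments involve a hub. If chains are restarted only when stuck, then $|M|/n\to0$, $\theta\to1/2$ and $\bar Y\to1$ as $b\to\infty$ and $n/b\to\infty$.

### 4.2 Two or more coupons

With a second coupon, equal degrees no longer control depletion.

**Proposition 2.** *Fix $c\ge2$ and $\beta\in[0,1]$. Consider the queue design as $d\to\infty$ through odd values and $n_0/(d\log d)\to\infty$.*

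*(a) There is a connected, vertex-transitive, $d$-regular network, with traits satisfying $q_i=1/2+O(1/d)$ for every $i$, on which $\bar Y\to\beta$ in probability from every seed.*

*(b) There are a population with traits, a seed, and connected $d$-regular networks $G_\alpha$, $0\le\alpha\le1$, on that population, with the following properties. On $G_\alpha$,*
$$
\bar Y\to\beta,\qquad \theta\to\alpha,\qquad\theta^*\to\alpha,\qquad \bar Z\to1/2
$$
*in probability. The studies on all the $G_\alpha$ can be coupled so that, with probability tending to one, they reach size $n_0$ and produce identical data.*

*In both parts the population may be arbitrarily large relative to $n_0$.*

The proof is in Appendix 2. The network in (a) is a ring of cliques, with consecutive cliques joined by perfect matchings. After a short initial phase, each clique is fully sampled before any of its members takes a turn. From then on, every recruitment uses a matching edge, although these make up only a fraction $2/d$ of all ties.

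Part (a) shows that any concordance at all can arise with neither homophily nor preference. By (1), part (b) shows that even the sign of $h$ cannot be learned when recruitment is known to be proportional. Since $|\delta|\le n/d$, the sample size required is the smallest possible up to the logarithm.

The two results combine into a dichotomy. For the queue design, let
$$
\mathcal R_c=\inf_{\hat\theta}\ \sup\ \frac{\mathbb E[n\,|\hat\theta-\theta|]}{\mathbb E n},
$$
where $\hat\theta$ is any function of the data, and the supremum is over connected $d$-regular networks, traits and seeds.

**Proposition 3.** *In the limit of Proposition 2, $\mathcal R_1=O(d^{-1/2}\log^{5/2}d)$, while $\mathcal R_c\to1/2$ for every $c\ge2$.*

The proof is in Appendix 2. The value $1/2$ is attained by the constant estimate $\hat\theta=1/2$.

## 5 Application: the random walk model

Standard RDS estimators are derived by replacing recruitment with a random walk that may revisit vertices (Salganik and Heckathorn, 2004; Volz and Heckathorn, 2008). This is usually justified by a small sampling fraction. For one coupon, inequality (3) gives a different justification: averages over the transitions of the actual chain agree with those of random walk steps taken from the same subjects. This is enough to estimate prevalence.

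Let $G$ be connected, let $P$ be its random walk matrix, and let $\mu=\sum_i d_iZ_i/\sum_i d_i$. On a regular network $\mu$ is the prevalence. Let $f$ solve the Poisson equation $f-Pf=Z-\mu$, and put $T=\max f-\min f$.

**Proposition 4.** *Under the conditions of Proposition 1,*
$$
\mathbb E\Big|\sum_{t\le n}(Z_{X_t}-\mu)\Big|\le C\,T\,\bar n\,\varepsilon(\eta).
$$

The proof is in Appendix 1. The quantity $T$ measures how long the ordinary random walk remembers the trait of its starting region. It refers only to the original network, and nothing is assumed about the network that remains during sampling.

## 6 Discussion

Ruling out preferential recruitment does not by itself make recruiter–recruit similarity a measure of homophily. A small sampling fraction does not suffice either, because depletion acts within neighborhoods. On networks with large and nearly equal degrees, running one long chain at a time does suffice, even if the whole population is eventually sampled.

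The chains must be run one at a time. If two adjacent cliques in the ring of Proposition 2(a) are enrolled as seeds, and turns follow the order of entry, then one coupon already confines all recruitment to the matching edges. A second coupon allows this pattern to develop from a single arbitrary seed.

The results have three limitations. First, Proposition 1 is a large-degree statement with an unspecified constant. It gives no numerical guarantee for a study like the Hartford survey of Crawford et al., where the mean degree was 8.5. Second, it recovers the tie share, whereas the centering and scale in (1) also depend on how the unsampled contacts of different subjects overlap. Third, Proposition 2 is a worst-case result for one schedule of turns. We have not determined the largest possible depletion under other timing models, such as the exponential waiting times of Crawford (2016).

## Appendix 1: Proofs for chain designs

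Throughout this appendix, $C$ and the constants in $O(\cdot)$ are absolute, $L=\log(1/\eta)>1$, and unlabeled sums run over $1\le t\le n$. All expectations are finite because $n\le|V|$. The hypothesis gives $1/d\le\eta$ and $1\le\mathbb E|M|\le\eta\bar n$.

Let $U_t=V\setminus\{X_1,\dots,X_t\}$, and define
$$
a_t(i)=1+\eta-\frac{|\{s\le t:X_s\sim i\}|}{d},\qquad x_t=a_t(X_t)=a_{t-1}(X_t),\qquad F_t=\frac{|S_t|}d .
$$
The number of neighbors of $i$ in $U_t$ lies between $d(a_t(i)-2\eta)$ and $d(a_t(i)-\eta)$. Hence $\eta\le a_t(i)\le1+\eta$ and $x_t-2\eta\le F_t\le x_t$. For $i\in U_t$ we have $a_{t-1}(i)=a_t(i)+\mathbf 1\{i\in S_t\}/d$. We set $x_{n+1}=x_{n+2}=x_n$.

Let $\mathcal F_t$ be the history through the entry of $X_t$ and the choice among the three options of Definition 2. By Assumption 3, for every $\mathcal F_t$-measurable function $g$ on $S_t$,
$$
\frac1d\sum_{i\in S_t}g(i)=\mathbb E[F_t\,g(X_{t+1})\mid\mathcal F_t]\qquad\text{on }\{t\in R\}.\tag{4}
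$$

The first lemma turns the regularity of the original network into an inequality for the sequence $(x_t)$ alone.

**Lemma 1.** *Let $\psi\ge0$ be symmetric and twice continuously differentiable on $[\eta,2]^2$. Suppose $\psi(x,x)=0$, $|\partial_1\psi(x,y)|\le C/x$, and $|\partial_{11}\psi(x,y)|+|\partial_{12}\psi(x,y)|\le C/x^2$. Put*
$$
H_\psi(x,y,z)=x\,\psi(x,y)+xy\,\partial_1\psi(y,z).
$$
*Then*
$$
\mathbb E\sum H_\psi(x_t,x_{t+1},x_{t+2})\le C\eta\Big(L\bar n+\mathbb E\sum\frac{x_t}{x_{t+1}}\Big).
$$

*Proof.* The hypotheses give $\psi\le CL$ and $|H_\psi|\le CL$. Let
$$
\Psi_t=\frac1d\sum_{\{i,j\}\in E,\ i,j\in U_t}\psi(a_t(i),a_t(j)).
$$
Since $\Psi_0=0\le\Psi_n$, we have $\sum(\Psi_{t-1}-\Psi_t)\le0$.

The edges at $X_t$ contribute $d^{-1}\sum_{i\in S_t}\psi(x_t,a_t(i)+1/d)$ to $\Psi_{t-1}-\Psi_t$. By symmetry and the mean value theorem, the edges inside $U_t$ contribute
$$
\frac1{d^2}\sum_{i\in S_t}\ \sum_{j\in U_t,\ j\sim i}\Big[\partial_1\psi\big(a_t(i),a_t(j)-1/d\big)+O\big(\eta/a_t(i)^2\big)\Big].
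$$
Here $a_t(j)-1/d\ge\eta$, because $j$ has a neighbor in $U_t$. The inner sum has at most $d\,a_t(i)$ terms. Therefore $\Psi_{t-1}-\Psi_t\ge d^{-1}\sum_{i\in S_t}g_t(i)$, where
$$
g_t(i)=\psi(x_t,a_t(i))+\frac1d\sum_{j\in U_t,\ j\sim i}\partial_1\psi\big(a_t(i),a_t(j)-1/d\big)-\frac{C\eta}{a_t(i)} .
$$
Each of these three terms is $O(L)$. For $i=X_{t+1}$, the middle one equals $d^{-1}\sum_{j\in S_{t+1}}\partial_1\psi(x_{t+1},a_{t+1}(j))$.

Apply (4) at time $t$, and then to the middle term at time $t+1$. At most $2|M|$ indices have $t\notin R$ or $t+1\notin R$, and each costs $O(L)$. We obtain
$$
\mathbb E\sum_{t:\ t,t+1\in R}\Big[F_t\psi(x_t,x_{t+1})+F_tF_{t+1}\partial_1\psi(x_{t+1},x_{t+2})-\frac{C\eta F_t}{x_{t+1}}\Big]\le C\eta L\bar n .
$$
Replacing $F_t,F_{t+1}$ by $x_t,x_{t+1}$ changes each summand by $O(\eta L+\eta x_t/x_{t+1})$. Restoring the omitted indices costs $O(L\,\mathbb E|M|)$. ∎

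The function $H_\psi$ takes both signs. We choose $\psi$ so that it can be bounded below after adding a term that telescopes along the chain.

**Lemma 2.** *Let $w_t=(x_{t+1}-x_t)^2/(x_t+x_{t+1})$. Then $\mathbb E\sum w_t\le C\eta L^3\bar n$.*

*Proof.* For $x,y,z\in[\eta,2]$ write
$$
m=\frac{x+y}2,\quad u=\frac{y-x}{y+x},\quad m'=\frac{y+z}2,\quad v=\frac{z-y}{z+y}.
$$
Then $x=m(1-u)$ and $y=m(1+u)=m'(1-v)$. Let $m_t,u_t$ be the values of $m,u$ at $(x_t,x_{t+1})$, so that $w_t=2m_tu_t^2$.

*Step 1: fourth powers.* Take
$$
\psi(x,y)=\log\frac{(x+y)^2}{4xy}=\omega(u),\qquad\omega(u)=-\log(1-u^2).
$$
Since $\partial_1\psi=2/(x+y)-1/x$, Lemma 1 applies, and $H_\psi=x\omega(u)-xv$. Put $\tau(u)=2u^2/(2-u)$ and $\Gamma(x,y)=y/2-mu^2+x\tau(u)$, so that $|\Gamma|\le C$. Using $(z-y)/2-m'v^2=yv$, we find
$$
H_\psi+\Gamma(y,z)-\Gamma(x,y)=m\big[(1-u)(\omega(u)-\tau(u))+u^2+2uv+(1+u)\tau(v)\big].
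$$
With $r=\sqrt{1+u}$, expanding the square verifies that
$$
2uv+(1+u)\tau(v)=\frac{2(v+2r-2)^2}{2-v}-4(r-1)^2 .
$$
Hence
$$
H_\psi+\Gamma(y,z)-\Gamma(x,y)\ge m\,\Omega(u),\tag{5}
$$
where $\Omega(u)=(1-u)(\omega(u)-\tau(u))+u^2-4(r-1)^2$.

The binomial series gives $4(r-1)^2=u^2-u^3/2+\sum_{k\ge4}c_k(-u)^k$, with $c_4=5/16$ and $c_{k+1}/c_k=(k-\tfrac12)/(k+1)$. In particular the $c_k$ decrease, and $c_k\le5/(4k)$. Since $\tau(u)=u^2+u^3/(2-u)$,
$$
\Omega(u)=(1-u)(\omega(u)-u^2)+\frac{u^4}{2(2-u)}-\sum_{k\ge4}c_k(-u)^k .
$$
For $u\le0$, the first term equals $\sum_{k\ge4}|u|^k/\lfloor k/2\rfloor$, so $\Omega(u)\ge\frac34\sum_{k\ge4}|u|^k/k$. For $u\ge0$, the last series alternates, so
$$
\Omega(u)\ge u^4\Big[\frac{1-u}2+\frac1{2(2-u)}-\frac5{16}\Big]\ge\frac3{16}u^4 .
$$
Thus $\Omega(u)\ge3u^4/16$ on $(-1,1)$, and $\Omega(u)\to\infty$ as $u\to-1$.

Summing (5) along the chain and applying Lemma 1 gives
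$$
\mathbb E\sum m_t\Omega(u_t)\le C_0\eta\Big(L\bar n+\mathbb E\sum x_t/x_{t+1}\Big)
$$
for an absolute constant $C_0$. Choose an absolute $A$ such that $\Omega(u)\ge4C_0$ whenever $x/y\ge A$. Since $\eta x/y\le x\le2m$, we always have $C_0\eta x/y\le C_0A\eta+\frac12m\Omega(u)$. Absorbing the last term into the left side, we conclude that
$$
\mathbb E\sum m_tu_t^4\le C\eta L\bar n,\qquad \mathbb E\sum x_t/x_{t+1}\le CL\bar n .\tag{6}
$$

*Step 2: squares.* Now take $\psi=m^\kappa u^2$ with $\kappa=1/L<1$. Its first and second derivatives are $O(1/m)$ and $O(1/m^2)$, so Lemma 1 applies. Here
$$
H_\psi=xm^\kappa u^2+x(m')^\kappa\Big[\frac\kappa2(1-v)v^2-v(1-v^2)\Big].
$$
We claim that, uniformly in $\kappa$,
$$
H_\psi+\frac{z^{1+\kappa}-y^{1+\kappa}}{2(1+\kappa)}=y^{1+\kappa}(u+v)^2+\frac\kappa2(m')^{1+\kappa}v^2+O\big(m|u|^3+m'|v|^3\big).\tag{7}
$$
If $|u|,|v|\le1/2$, substitute $x=y(1-u)/(1+u)$ and $z=y(1+v)/(1-v)$. After division by $y^{1+\kappa}$, the two terms on the left are, up to third-order errors,
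$$
u^2-v+2uv-\frac\kappa2v^2\qquad\text{and}\qquad v+(1+\kappa)v^2 .
$$
This gives (7). Otherwise $m|u|^3+m'|v|^3\ge(m+m')/40$, because $|v|\le1/2$ implies $m'\le4m$ and $|u|\le1/2$ implies $m\le4m'$. Every term in (7) is $O(m+m')$, so (7) holds in this case too.

Let $Q=\mathbb E\sum m_tu_t^2$, and sum (7) along the chain. We have $(m')^\kappa\ge\eta^\kappa=1/e$. Lemma 1, (6) and the Cauchy–Schwarz inequality give
$$
\frac Q{2eL}\le C\eta L\bar n+C\,\mathbb E\sum m_t|u_t|^3\le C\eta L\bar n+C\sqrt{Q\,\eta L\bar n}.
$$
Hence $Q\le C\eta L^3\bar n$. ∎

Next we show that few subjects have nearly exhausted neighborhoods. Put $\gamma=\sqrt{\eta L^3}$. Then $2\eta\le\gamma\le2$ and $\eta\le\gamma^2$, and Lemma 2 says that $\mathbb E\sum w_t\le C\gamma^2\bar n$.

**Lemma 3.** *We have*
$$
\mathbb E\sum\frac1{x_{t+1}+\gamma}\le CL\bar n,\qquad \mathbb E\sum\frac{|x_{t+1}-x_t|}{x_{t+1}+\gamma}\le C\gamma L\bar n .
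$$

*Proof.* Fix $\lambda\in[\gamma,2]$ and put $y_t=x_t+\lambda$. For an unsampled vertex $i$, the quantity $1/(a_t(i)+\lambda)$ starts below 1. It increases only at times $t$ with $i\in S_t$, and then by at most $d^{-1}(a_t(i)+\lambda)^{-2}$. Summing over the vertices that are eventually sampled,
$$
\sum\frac1{y_t}\le n+\sum\frac1d\sum_{i\in S_t}\frac1{(a_t(i)+\lambda)^2}.
$$
Indices outside $R$ contribute at most $\mathbb E|M|/\gamma^2\le\bar n$ to the expectation of the double sum. By (4),
$$
\mathbb E\sum\frac1{y_t}\le2\bar n+\mathbb E\sum\frac{x_t}{y_{t+1}^2}.
$$
Now substitute the identity
$$
\frac{x_t}{y_{t+1}^2}=\frac1{y_t}+2\Big(\frac1{y_{t+1}}-\frac1{y_t}\Big)+\frac{(y_{t+1}-y_t)^2}{y_ty_{t+1}^2}-\frac\lambda{y_{t+1}^2}.
$$
The first term cancels the left side. The second telescopes to at most $2/\gamma\le\bar n$. The third is at most $2w_t/\gamma^2$. Therefore $\mathbb E\sum(x_{t+1}+\lambda)^{-2}\le C\bar n/\lambda$. Integrating over $\gamma\le\lambda\le2$ proves the first bound.

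For the second, $\Delta=|x_{t+1}-x_t|$ satisfies $\Delta^2\le w_t(2x_{t+1}+\Delta)$, so $\Delta\le w_t+\sqrt{2w_tx_{t+1}}$. Hence
$$
\frac\Delta{x_{t+1}+\gamma}\le\frac{w_t}\gamma+\sqrt{\frac{2w_t}{x_{t+1}+\gamma}} .
$$
Lemma 2, the first bound and the Cauchy–Schwarz inequality finish the proof. ∎

**Proof of Proposition 1.** We weight each unsampled vertex by roughly the inverse of its remaining degree. In expectation, the weight gained by the neighbors of a recruiter then nearly offsets the weight lost when one of them is recruited.

Let $D_t(i)=d(a_t(i)+\gamma)$, with $D_{-1}=D_0$ and $S_0=\emptyset$. Define
$$
B_t(j)=\sum_{i\in U_t,\ i\sim j}\frac{\phi(j,i)}{D_{t-1}(i)},\qquad \pi_{t,i}(j)=\frac{\phi(j,i)}{D_t(i)}\mathbf 1\{j\in U_t,\ j\sim i\}.
$$
As vectors in $\mathbb R^V$, the $\pi_{t,i}$ satisfy $\|\pi_{t,i}\|_1\le1$ and $\|\pi_{t,i}\|_2^2\le1/D_t(i)$. For $0\le t<n$, put
$$
I_t=\sum_{i\in S_t}\frac{\pi_{t,i}}{D_t(i)+1}-\pi_{t,X_{t+1}} .
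$$
Since $D_{t-1}(i)=D_t(i)+1$ for $i\in S_t$, we have $I_t(j)=B_{t+1}(j)-B_t(j)$ for $j\in U_t$. Also $I_t(j)=0$ for $j\notin U_t$. Thus for every $s\le n$,
$$
B_s(X_s)-B_0(X_s)=\sum_{t=0}^{n-1}I_t(X_s).\tag{8}
$$

For $t\in R$ define
$$
e_t=\sum_{i\in S_t}\Big|\frac1{D_t(i)+1}-\frac1{|S_t|}\Big|,\qquad \xi_t=\frac1{|S_t|}\sum_{i\in S_t}\pi_{t,i}-\pi_{t,X_{t+1}} .
$$
Then $\|I_t-\xi_t\|_1\le e_t$. By (4),
$$
e_t=\mathbb E\Big[\Big|\frac{F_t}{x_{t+1}+\gamma+1/d}-1\Big|\ \Big|\ \mathcal F_t\Big]\le\mathbb E\Big[\frac{|x_{t+1}-x_t|+3\gamma}{x_{t+1}+\gamma}\ \Big|\ \mathcal F_t\Big],
$$
so Lemma 3 gives $\mathbb E\sum_{t\in R}e_t\le C\gamma L\bar n$.

There are $|M|$ indices $0\le t<n$ outside $R$, and each has $\|I_t\|_1\le1+1/\gamma$. Their expected total is at most $C\gamma\bar n$.

The vectors $\mathbf 1\{t\in R\}\xi_t$ are martingale differences. By Lemma 3, their sum $\Xi$ satisfies
$$
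\mathbb E\|\Xi\|_2^2\le\mathbb E\sum_{t\in R}\frac1{d(x_{t+1}+\gamma)}\le C\eta L\bar n .
$$
The subjects are distinct, so $\mathbb E\sum_{s\le n}|\Xi(X_s)|\le\mathbb E[\sqrt n\,\|\Xi\|_2]\le C\gamma\bar n$. Inserting these three estimates into (8) gives
$$
\mathbb E\sum_{s\le n}|B_s(X_s)-B_0(X_s)|\le C\gamma L\bar n .
$$

For $s\in R$, the value $B_s(X_s)$ is within $e_s$ of $|S_s|^{-1}\sum_{i\in S_s}\phi(X_s,i)$. For every $j$, the value $B_0(j)=d_j\bar\phi(j)/(d(1+\eta+\gamma))$ is within $2\gamma$ of $\bar\phi(j)$. Since $\gamma L=\varepsilon(\eta)$, this proves (2).

For $t\in R$, the differences between $\phi(X_t,X_{t+1})$ and its average over $S_t$ are martingale differences bounded by 1. Their sum has expected absolute value at most $\sqrt{\bar n}\le\sqrt\eta\,\bar n$. The indices outside $R$ add at most $\mathbb E|M|$. This proves (3). The last assertions follow by taking $\phi(i,j)=\mathbf 1\{Z_i=Z_j\}$, since replacing $n-|M|$ by $n$ costs $O(|M|)$. ∎

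**Proof of Proposition 4.** We may assume that $T>0$ and $\min f=0$. Apply (3) with $\phi(i,j)=f(j)/T$, for which $\bar\phi=Pf/T$. The sums $\sum_{t\in R}f(X_{t+1})$ and $\sum_{t\le n}f(X_t)$ differ by at most $T|M|$, and $f-Pf=Z-\mu$. ∎

## Appendix 2: Proofs for the queue design

Fix $c\ge2$ and let $b=d-1$, which is even. "With high probability" means with probability tending to one as $b\to\infty$.

The *ladder* has layers $\Lambda_\ell=\{\ell\}\times\{1,\dots,b\}$ for $\ell\in\mathbb Z$. Each layer is a clique, and $(\ell,k)$ is also joined to its *partners* $(\ell\pm1,k)$. We run the queue design on the ladder without a size limit, from a seed in $\Lambda_0$.

The unsampled members of a layer are *missing*, and a layer with none is *complete*. A subject is *early* if its turn begins before its layer is complete, and *late* otherwise. A late subject has at most two susceptible neighbors, so both of its partners are sampled by the end of its turn. A recruitment from $\Lambda_\ell$ into $\Lambda_{\ell+1}$ goes *forward*.

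For $\ell\ge1$, the process is in *state* $(\ell,j)$ if

- no turn is in progress;
- $\Lambda_0,\dots,\Lambda_{\ell-1}$ are complete, and no member of $\Lambda_{\ell+1}$ is sampled;
- exactly $b-j$ members of $\Lambda_\ell$ are waiting for their turn.

The other $j$ members are missing or have had their turn. The state is *fresh* if all $j$ are missing.

**Lemma 4.** *Let $\ell^*=\lceil60\log b\rceil$. With high probability the process reaches state $(\ell^*,0)$.*

*Proof.* We first prove the following claim for each fixed $\ell\ge0$, with constants that may depend on $c$ and $\ell$.

> With high probability, $\Lambda_0,\dots,\Lambda_\ell$ are completed in this order, and $\Lambda_\ell$ has $b/c^{\ell+1}+O(\sqrt b)$ early members. At its completion, at most $\sqrt b$ members of $\Lambda_{\ell+1}$ and none of $\Lambda_{\ell+2}$ are sampled.

*Step 1: the seed's layer.* Run the process until $\Lambda_0$ is complete or more than $\sqrt b$ people outside it are sampled. During this period the sample size is at most $2b$, and every finished turn uses all $c$ coupons. The recruits of the $k$th subject therefore have ranks $c(k-1)+2,\dots,ck+1$, and its descendants in generation $g$ have rank at least $c^g(k-1)$. So a subject of rank above $b/\log b$ has $O(\log b)$ descendants during the period.

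With probability $1-O(1/\log b)$, the first $b/\log b$ subjects all lie in $\Lambda_0$. While $k$ members of $\Lambda_0$ are missing, a recruitment from $\Lambda_0$ leaves the layer with probability at most $2/(k+2)$, and otherwise lowers $k$. The expected number of such exits is at most $\sum_{k\le b}2/k=O(\log b)$. Hence with high probability at most $\log^3b$ outsiders are sampled, and the period ends with $\Lambda_0$ complete.

By then $b/c+O(\sqrt b)$ turns have begun, all but $O(\sqrt b)$ of them in $\Lambda_0$. Each of the $O(\sqrt b)$ recruitments from $\Lambda_1$ goes forward with probability $O(1/b)$. This proves the claim for $\ell=0$.

*Step 2: the next layers.* Assume the event in the claim for $\ell$. Let $\sigma$ be the moment when the last member of $\Lambda_\ell$ finishes its turn. Everyone who takes a turn before $\sigma$ was sampled by the time $\Lambda_\ell$ was completed. In particular, at most $\sqrt b$ members of $\Lambda_{\ell+1}$ do so.

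At $\sigma$, the sampled part of $\Lambda_{\ell+1}$ thus consists of the partners of the late members of $\Lambda_\ell$ and $O(\sqrt b)$ others. So $b/c^{\ell+1}+O(\sqrt b)$ members are missing at $\sigma$, and at least as many earlier. Each of the $O(\sqrt b)$ recruitments from $\Lambda_{\ell+1}$ between the completion of $\Lambda_\ell$ and $\sigma$ goes forward with probability $O(1/b)$. With high probability, the state at $\sigma$ is therefore
$$
(\ell+1,j),\qquad j=b/c^{\ell+1}+O(\sqrt b).\tag{9}
$$

As in Step 1, the expected number of forward recruitments from $\Lambda_{\ell+1}$ before it is complete is $O(\log b)$. With high probability there are at most $\sqrt b$. The layer is then completed in $j/c+O(\sqrt b)$ further turns of its members. This is fewer than the $b-j$ members waiting at $\sigma$, all of whom precede every member of $\Lambda_{\ell+2}$. So no member of $\Lambda_{\ell+2}$ takes a turn in the meantime, and the claim holds for $\ell+1$.

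*Step 3: reaching zero.* Consider any state $(\ell,j)$ with $j\le b/2$, in which $j'\le j$ members are missing. A member of $\Lambda_\ell$ has at most one susceptible neighbor outside its layer. Each of its turns therefore recruits a missing member, if there is one. So the $b-j\ge j'$ waiting members complete the layer before anyone in $\Lambda_{\ell+1}$ takes a turn.

Let $W$ be the number of missing members of $\Lambda_\ell$ when the first member of $\Lambda_{\ell+1}$ is sampled. Until then, while $k\ge1$ members are missing, a recruitment from $\Lambda_\ell$ goes forward with probability $1/(k+1)$ and otherwise lowers $k$. Each value of $k$ gives at most one such trial, so
$$
\Pr(W\le k)\ge\prod_{i=k+1}^{j'}\frac i{i+1}=\frac{k+1}{j'+1},\qquad 0\le k\le j'.
$$
Thus $W$ is stochastically dominated by a uniform variable on $\{0,\dots,j'\}$.

Just before the first member of $\Lambda_{\ell+1}$ takes its turn, the process is in a fresh state $(\ell+1,J)$. All but $W$ members of $\Lambda_\ell$ have then had their turn. Any of these who did not recruit its forward partner either was among the $j-j'$ who had already finished, or spent all $c$ coupons on missing members. Hence
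$$
J\le W+(j-j')+j'/c\le2j .
$$

If the initial state is fresh, then $J\le W+j/2$. For $j\ge1$ and $W'$ uniform on $\{0,\dots,j\}$, the variable $W'/j-1/2$ is symmetric with variance at least $1/12$. Since $\sqrt{1+s}+\sqrt{1-s}\le2-s^2/4$ for $|s|\le1$, we obtain
$$
\mathbb E\sqrt J\le\tfrac{95}{96}\sqrt j .\tag{10}
$$
This holds conditionally on any history leading to the state. If $j=0$, then $J=0$.

Fix $0<\epsilon<1/4$. By (9), with high probability some fixed layer has a state with $j\le\epsilon b$. The next layer has a fresh state with value $J_0\le2\epsilon b$. Let $J_1,J_2,\dots$ be the values at the following layers, stopped if one exceeds $b/2$. By (10), $\sqrt{J_k}$ is a supermartingale, so the probability of stopping is at most $2\sqrt\epsilon$. The probability of not having stopped and having $J_k\ge1$ is at most $(95/96)^k\sqrt b$. This tends to zero for $k=\ell^*-O(1)$. Since $\epsilon$ was arbitrary, the lemma follows. ∎

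**Proof of Proposition 2.** (a) Close the ladder into a ring with any number $K\ge2n_0+2$ of layers. This network is connected, vertex-transitive and $d$-regular. A study of size $n_0$ on it has the same law as on the ladder. Give $(\ell,k)$, for $0\le\ell<K$, the trait
$$
k+\lfloor(1-\beta)\ell\rfloor\pmod 2 .
$$
Half of each clique has each trait, so $q_i=1/2+O(1/d)$. The edges of a matching between consecutive layers are either all concordant or all discordant. Among any $s$ consecutive matchings, $\beta s+O(1)$ are concordant.

Number the layers from that of the seed. By Lemma 4 and its mirror image, with high probability each of $\Lambda_{\ell^*}$ and $\Lambda_{-\ell^*}$ is complete, together with the layers between it and the seed, before any of its members takes a turn. Call this event $\mathcal E$.

On $\mathcal E$, each of these members recruits exactly its outer partner. The next layer is then complete before any of its members takes a turn, and so on indefinitely. Only $O(b\log b)=o(n_0)$ people lie in layers with $|\ell|\le\ell^*$. On each side, the rest of the sample consists of consecutive full layers and at most one partial layer, all recruited along the matchings. Hence $\bar Y\to\beta$.

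(b) Keep the layers with $|\ell|\le\ell^*$, place the seed in $\Lambda_0$, and complete the network as follows.

1. Delete a perfect matching from each of the cliques $\Lambda_{\pm\ell^*}$.
2. On each side add at least $n_0$ *wide* layers, each with $2b$ vertices.
3. Give each member of $\Lambda_{\pm\ell^*}$ two partners of its own in the adjacent wide layer.
4. Join consecutive wide layers by the matching $(\ell,k)\sim(\ell+1,k)$, and join the two outermost layers by a perfect matching.

Give $(\ell,k)$ the trait $k+\lfloor(1-\beta)|\ell|\rfloor\pmod2$. To obtain $G_\alpha$, let $s=\lfloor\alpha(b-1)\rfloor$. Inside each wide layer, put an $s$-regular graph on each trait class and a $(b-1-s)$-regular bipartite graph between the classes. These graphs exist because each class has the even size $b$. The network $G_\alpha$ is connected and $d$-regular, and $q_i=\alpha+O(1/d)$ throughout the wide layers.

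The proof of Lemma 4 involves only turns in layers before $\Lambda_{\ell^*}$. Once $\Lambda_0$ is complete, neither side affects the susceptible sets or the order of turns on the other. So $\mathcal E$ still has high probability.

On $\mathcal E$, every member of $\Lambda_{\pm\ell^*}$ recruits both of its outer partners. By induction, each wide layer reached by the study is complete before any of its members takes a turn. An edge inside a wide layer therefore never joins a subject, during its turn, to a susceptible vertex. The susceptible sets at all recruitments are the same for every $\alpha$, so the same random choices produce identical data.

As in (a), $\bar Y\to\beta$. All but $o(n_0)$ subjects, and the recruiters in all but $o(n_0)$ recruitments, lie in wide layers. Thus $\theta\to\alpha$ and $\theta^*\to\alpha$. Finally, a proportion $1/2+o(1)$ of the sample has each trait, so $\bar Z\to1/2$. ∎

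**Proof of Proposition 3.** For $c=1$, take $\hat\theta=\bar Y$ and apply Proposition 1 with $\eta=2/d$. For $c\ge2$, the estimate $\hat\theta=1/2$ gives $\mathcal R_c\le1/2$. For the lower bound, couple the studies on $G_0$ and $G_1$ as in Proposition 2(b). With high probability both have size $n_0$ and the same data, while their values of $\theta$ differ by $1-o(1)$. The two risks of any estimator therefore sum to at least $1-o(1)$. ∎
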